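\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Improved Regret Bound of\\ Thompson Sampling for Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian process Thompson sampling (GP-TS) when the objective is drawn from the prior used by the algorithm.
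Takeno and Iwazaki proved that, with high probability, its cumulative regret is $O(\sqrt{T}\log T)$ for squared exponential kernels and $\tilde O(\sqrt{T})$ for Mat\'ern kernels with $\nu>2$.
We give a short, self-contained proof in three steps:
(i) exchange the objective with the posterior sample,
(ii) count near-optimal grid cells by shifting the prior, and
(iii) count uncertain queries in one cell by a determinant.
The proof treats both kernels at once, and it needs neither a growth condition at the maximizer nor a bound on the maximum information gain.
It also gives more: the \emph{expected} regret is $O(\sqrt{T}\log T)$ for both kernels.
A variant gives $\tilde O(\sqrt{T})$ for every $\nu>0$.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) maximizes an unknown function from a small number of noisy evaluations, using a Gaussian process (GP) posterior to choose each query.
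We work in the Bayesian setting, where the objective is itself a draw from the GP prior, and we measure performance by the cumulative regret over $T$ rounds.

For the GP upper confidence bound algorithm (GP-UCB), the classical guarantee is $\tilde O(\sqrt{T\gamma_T})$ \cite{srinivas}.
Here $\gamma_T$ is the maximum information gain (MIG), and $\tilde O$ omits powers of $\log T$.
For Mat\'ern kernels, $\gamma_T$ grows polynomially.
Iwazaki \cite{iwazaki} removed this loss for sufficiently smooth kernels by using the fact that the queries gather near the maximizer.

Takeno and Iwazaki \cite{ti} carried the improvement over to GP Thompson sampling (GP-TS).
Their main result, Theorem~3.5, gives high-probability regret $O(\sqrt T\log T)$ for squared exponential (SE) kernels and $\tilde O(\sqrt T)$ for Mat\'ern kernels with $\nu>2$.
Its proof imports a description of the sample path near its maximizer and MIG bounds on small balls.
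It then develops expected lenient regret bounds and applies them along a recursively defined sequence of thresholds.

The purpose of this paper is to prove that theorem without these tools.
The other theorems of \cite{ti}, on a lower bound, the second moment, and lenient regret, are neither used nor reproved.
We contribute the following.
\begin{enumerate}
\item Theorem~\ref{thm:main} bounds the expected regret of GP-TS by $O(\sqrt T\log T)$ under the hypotheses of \cite[Theorem~3.5]{ti}, which then follows from Markov's inequality.
The proof consists of three short lemmas and one integral.
\item Theorem~\ref{thm:rough} adapts the same lemmas to Mat\'ern kernels with $0<\nu\le 2$.
Thus the condition $\nu>2$ can be dropped, which answers a question in \cite[Section~4]{ti}.
This extension is not needed for Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Related Work}

Bayesian analyses of Thompson sampling start from the fact that the query and the maximizer have the same posterior law \cite{russo}.
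Exchangeability of the objective and the sample is used for gap-dependent linear bandit bounds in \cite{hamidi}, and for GP-TS in \cite[Lemmas~E.7 and~E.8]{ti}.
We take this idea from \cite{ti}, but apply it only once, before any localization.
The resulting truncation of the confidence width resembles the clipping technique of \cite{simchowitz}.

Counting near-optimal cells is standard in continuum-armed bandits \cite{kleinberg}, and it was used for Brownian objectives in \cite{grill,wts}.
The work closest to ours in this respect is that of Zheng \cite{zheng}.
It bounds the expected number of near-optimal cells of a smooth GP and deduces expected regret bounds for three UCB-type rules, with smaller logarithmic factors than ours.
The statement of Lemma~\ref{lem:cells} is in substance Zheng's occupancy bound, and the plan of combining it with a one-cell estimate also appears there.
We prove the lemma directly by one change of measure, which treats interior and boundary maximizers alike, and we connect it to GP-TS through Lemma~\ref{lem:swap}.
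Ota \cite{ota} gives related moment bounds on the diameter of the near-optimal set.

The pathwise approach through quadratic growth at the maximizer is used in \cite{scarlett,iwazaki,ti}.
In a study of GP-UCB, Wang \cite{wang} gives a dyadic version for all $\nu>2$, which still relies on quadratic growth and on MIG bounds for balls.

Lemma~\ref{lem:count} is an elliptical potential count lemma (see \cite{flynn} for kernel versions) restricted to one cell.
The idea that small cells carry little information was exploited in \cite{janz}.

\section{Preliminaries}

This section fixes the model and lists the facts used in the proof of Theorem~\ref{thm:main}.

\subsection{Problem Setup}

Let $\cX=[0,r]^d$, and let $x^*$ maximize $f:\cX\to\RR$.
In round $t$, the learner chooses $x_t\in\cX$ and observes $y_t=f(x_t)+\epsilon_t$.
For a fixed horizon $T\ge2$, the instantaneous and cumulative regrets are
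\[
\Delta_t=f(x^*)-f(x_t),\qquad R_T=\sum_{t=1}^T\Delta_t .
\]
We write $\|\cdot\|$ for the Euclidean norm and $(v)_+=\max\{v,0\}$.
The grid $\cQ_m$ consists of the $m^d$ closed cubes of side $r/m$ that tile $\cX$; we call them \emph{cells}.
The letters $c$ and $C$ denote positive constants that may change from line to line.
They depend only on $d$, $r$, and the parameters $\nu,\ell,\sigma^2$ below.

\subsection{Gaussian Process Regression}

The SE and Mat\'ern kernels with lengthscale $\ell$ can be written as
\begin{equation}\label{eq:spectral}
k(x,y)=\EE_\omega\cos\bigl(\omega^\top(x-y)\bigr).
\end{equation}
Here $\omega\sim\cN(0,\ell^{-2}I)$ for $k_{\rm SE}$, and $\omega$ has density proportional to $(2\nu/\ell^2+\|\omega\|^2)^{-\nu-d/2}$ for $k_{\rm Mat}$ \cite[Section~4.2]{rw}.
We use the two assumptions of \cite{ti}.

\begin{assumption}\label{as:gp}
The objective $f$ is a centered GP with kernel $k$, taken in its continuous version.
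The noises $\epsilon_t\sim\cN(0,\sigma^2)$, with $\sigma^2>0$, are independent of each other and of $f$.
\end{assumption}

\begin{assumption}\label{as:lip}
For some $a,b>0$, we have $\Pr(\sup_{\cX}|\partial_j f|>L)\le a e^{-(L/b)^2}$ for all $L>0$ and $j\le d$.
\end{assumption}

Given $\cD_t=\{(x_i,y_i)\}_{i\le t}$, the objective is a GP with variance
\[
\sigma_t^2(x)=1-k_t(x)^\top(K_t+\sigma^2I)^{-1}k_t(x)\le1,
\]
where $k_t(x)=(k(x,x_i))_{i\le t}$ and $K_t=(k(x_i,x_j))_{i,j\le t}$.
We abbreviate $w_t=\sigma_{t-1}(x_t)$.
We quote three standard facts.
\begin{itemize}
\item[(F1)] The maximizer of $f$ is almost surely unique \cite[Lemma~2.6]{kp}.
\item[(F2)] Discarding observations cannot decrease a posterior variance.
If $K$ is the kernel matrix of $z_1,\dots,z_n$, then $\det(I+\sigma^{-2}K)=\prod_i(1+\sigma^{-2}v_i)$, where $v_i$ is the posterior variance at $z_i$ given noisy observations at $z_1,\dots,z_{i-1}$ \cite[Lemma~5.3]{srinivas}.
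\item[(F3)] (Cameron--Martin formula \cite[Section~2.4]{bogachev}.)
Let $\psi$ belong to the reproducing kernel Hilbert space $\cH$ of $k$.
The law of $f+\psi$ has density $\exp(Z_\psi-\|\psi\|_\cH^2/2)$ with respect to the law of $f$, where $Z_\psi$ is a function of $f$ distributed as $\cN(0,\|\psi\|_\cH^2)$.
For $\psi=k(u,\cdot)$, this density is $e^{f(u)-1/2}$.
\end{itemize}

The following elementary estimates are checked in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:prior}
Let $k=k_{\rm SE}$, or $k=k_{\rm Mat}$ with $\nu>2$.
There are $s>2$ and an even polynomial $p$ of degree at most four, with $p(0)=1$, such that for all $x,y\in\cX$,
\begin{gather}
c\|x-y\|^2\le 1-k(x,y)\le C\|x-y\|^2,\label{eq:quad}\\
|k(x,y)-p(x-y)|\le C\|x-y\|^{2s}.\label{eq:taylor}
\end{gather}
Under Assumptions~\ref{as:gp} and~\ref{as:lip}, we also have $\EE[L_f]\le C$ and $\EE[e^{f(x^*)}]\le C$, where $L_f$ is the Lipschitz constant of $f$.
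\end{lemma}

\subsection{Gaussian Process Thompson Sampling}

In round $t$, GP-TS draws a fresh path $g_t$ from the posterior given $\cD_{t-1}$ and queries
\[
x_t=\argmax_{x\in\cX}g_t(x).
\]
Thus $f$ and $g_t$ are independent and identically distributed given $\cD_{t-1}$.
In particular, $g_t$ has the same unconditional law as $f$, and $x_t$ is well defined by (F1).

\section{Regret Analysis}

This section states the results and outlines their proofs.

\subsection{Regret Upper Bound for Smooth Kernels}

\begin{theorem}\label{thm:main}
Let $k=k_{\rm SE}$, or $k=k_{\rm Mat}$ with $\nu>2$, and suppose that Assumptions~\ref{as:gp} and~\ref{as:lip} hold.
Then GP-TS satisfies
\[
\EE[R_T]\le C\sqrt T\log T\qquad\text{for every }T\ge2.
\]
Consequently, for every $T\ge2$ and $\delta\in(0,1)$, we have $R_T\le C\delta^{-1}\sqrt T\log T$ with probability at least $1-\delta$.
\end{theorem}

Under the same hypotheses, Theorem~3.5 of \cite{ti} asserts the rates $O(\sqrt T\log T)$ for SE kernels and $\tilde O(\sqrt T)$ for Mat\'ern kernels, with probability at least $1-\delta-\delta_{\rm GP}$.
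Its constants may depend on $1/\delta,d,\nu,\ell,r,\sigma^2$, and on four sample path constants associated with $\delta_{\rm GP}$.
Theorem~\ref{thm:main} contains this statement for every $\delta_{\rm GP}$, and it has no sample path constants.
The complete proof is in Appendix~\ref{app:main}.

\paragraph{Comparison with the proof in \cite{ti}.}
That proof groups rounds by their regret, places each group in a ball around $x^*$, and bounds the posterior variances at both $x_t$ and $x^*$ within each group.
We eliminate the variance at $x^*$ at the outset, so no lenient regret bound is needed.
We count near-optimal cells without locating them, so no growth condition is needed.
Finally, our cells are so small that the kernel is nearly a polynomial of fixed degree on each.
This replaces the kernel-specific MIG bounds, the recursion for the thresholds, and its case analysis.

\paragraph{Proof sketch.}
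Exchanging $f$ and $g_t$ lets us assume that $x_t$ is at least as uncertain as $x^*$.
As a result, for some $B=O(\sqrt{\log T})$, round $t$ costs at most $Bw_t$, and it is charged only if $\Delta_t\le Bw_t$ (Lemma~\ref{lem:swap}).
Consider the charged rounds with $w_t\approx\lambda$, and use cells of side about $\lambda^{1/s}$.
If the cell centered at $u$ contains a near-optimal point, then adding $k(u,\cdot)$ to $f$ moves the maximizer close to $u$.
A path has only one maximizer, so (F3) limits the expected number of such cells to $O(1)$ for small $\lambda$ (Lemma~\ref{lem:cells}).
Each cell receives $O(\lambda^{-2}\log T)$ queries with $w_t\ge\lambda$ (Lemma~\ref{lem:count}).
These rounds therefore cost about $B\lambda\min\{T,\lambda^{-2}\log T\}$, which sums over the scales to $O(B\sqrt{T\log T})$.

\subsection{Regret Upper Bound for Rough Mat\'ern Kernels}

\begin{theorem}\label{thm:rough}
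Let $k=k_{\rm Mat}$ with $0<\nu\le2$, and suppose that Assumption~\ref{as:gp} holds.
Then GP-TS satisfies $\EE[R_T]\le C\sqrt T(\log T)^{1+d/(2\nu)}$ for every $T\ge3$.
\end{theorem}

This covers the common choices $\nu=1/2$ and $\nu=3/2$ in every dimension.
The proof is in Appendix~\ref{app:rough}.

\paragraph{Proof sketch.}
We replace the shift $k(u,\cdot)$ by a compactly supported bump.
A bump of height $\lambda$ and width $\lambda^{1/\nu}$ has bounded norm in $\cH$, and $\lambda^{1/\nu}$ is also the cell size that the determinant argument requires.
The two counts thus match up to logarithms.

\section{Conclusion and Discussion}

The improved regret bound of GP-TS follows from a symmetry, a change of measure, and a determinant inequality.
The same argument controls the expected regret and extends to every Mat\'ern smoothness.
It leaves the following questions open.
\begin{itemize}
\item \textbf{Logarithmic factors.}
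We do not claim that they are optimal.
The finer one-cell analysis that Zheng \cite{zheng} gives for UCB-type rules may reduce them.
\item \textbf{Dependence on $\delta$.}
As in \cite[Theorem~3.5]{ti}, the factor $1/\delta$ comes from Markov's inequality at a fixed horizon.
We do not know the best dependence on $\delta$ that is compatible with the rate $\tilde O(\sqrt T)$.
\item \textbf{Dependence on $d$.}
Our constants come from grid counts and grow rapidly with the dimension.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout this appendix, the hypotheses of Theorem~\ref{thm:main} hold, and $s$ and $p$ are as in Lemma~\ref{lem:prior}.
We first show that only nearly optimal queries need to be charged.

\begin{lemma}[Exchange]\label{lem:swap}
Let $B=8\sqrt{(d+1)\log T}$. For every $t\le T$,
\[
\EE[\Delta_t]\le B\,\EE\bigl[w_t\one\{\Delta_t\le Bw_t\}\bigr]+C/T.
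\]
\end{lemma}

\begin{proof}
Put $h=f-g_t$, $\Delta_t'=g_t(x_t)-g_t(x^*)\ge0$, and
\[
S=\Delta_t+\Delta_t'=h(x^*)-h(x_t).
\]
Exchanging $f$ and $g_t$ preserves the law of $(\cD_{t-1},f,g_t)$.
It exchanges $x^*$ with $x_t$ and $\Delta_t$ with $\Delta_t'$, so it fixes $S$.
The event $A=\{\sigma_{t-1}(x^*)\le\sigma_{t-1}(x_t)\}$ and its image under the exchange cover all outcomes.
Hence $\EE[\Delta_t]=\frac12\EE[S]\le\EE[S\one_A]$.

Let $\xi=\sup_{x\in\cX}\bigl(|h(x)|-\frac B4\sigma_{t-1}(x)\bigr)_+$.
On $A$, we have $S\le\frac12Bw_t+2\xi\le\max\{Bw_t,4\xi\}$.
Since $\Delta_t\le S$, this gives
\[
S\one_A\le Bw_t\one\{\Delta_t\le Bw_t\}+4\xi .
\]

It remains to show that $\EE[\xi]\le C/T$.
Condition on $\cD_{t-1}$, and let $u_Q$ minimize $\sigma_{t-1}$ on the cell $Q\in\cQ_T$. Then
\[
\xi\le\frac{r\sqrt d}{T}(L_f+L_{g_t})+\sum_{Q\in\cQ_T}\Bigl(|h(u_Q)|-\tfrac B4\sigma_{t-1}(u_Q)\Bigr)_+ .
\]
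Conditionally, $h(u_Q)\sim\cN(0,2\sigma_{t-1}^2(u_Q))$ with $\sigma_{t-1}(u_Q)\le1$.
So, with $Z\sim\cN(0,2)$, each of the $T^d$ summands has conditional mean at most
\[
\EE\bigl[|Z|\one\{|Z|>B/4\}\bigr]=\tfrac{2}{\sqrt\pi}e^{-B^2/64}\le2T^{-d-1}.
\]
Taking expectations and using $\EE[L_{g_t}]=\EE[L_f]\le C$ completes the proof.
\end{proof}

Next, let $N(m,\tau)$ be the number of cells of $\cQ_m$ that contain a \emph{$\tau$-optimal} point, that is, a point $x$ with $f(x)\ge f(x^*)-\tau$.

\begin{lemma}[Near-optimal cells]\label{lem:cells}
For every integer $m\ge1$ and every $\tau>0$, we have $\EE[N(m,\tau)]\le C(1+m\sqrt\tau)^d$.
\end{lemma}

\begin{proof}
Suppose that the cell with center $u$ contains a $\tau$-optimal point $x$, and let $y$ maximize $f+k(u,\cdot)$. Then
\[
k(u,y)\ge k(u,x)+f(x)-f(y)\ge k(u,x)-\tau .
\]
By \eqref{eq:quad}, $c\|y-u\|^2\le Cm^{-2}+\tau$, so $\|y-u\|\le\rho:=C(m^{-1}+\sqrt\tau)$.
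By (F3), the probability that $f+k(u,\cdot)$ has its maximizer within distance $\rho$ of $u$ equals $\EE[e^{f(u)-1/2}\one\{\|x^*-u\|\le\rho\}]$.
At most $(1+2m\rho/r)^d$ centers lie within distance $\rho$ of $x^*$.
Summing over the centers therefore gives
\[
\EE[N(m,\tau)]\le\EE\Bigl[e^{f(x^*)}\sum_u\one\{\|x^*-u\|\le\rho\}\Bigr]\le C(1+m\sqrt\tau)^d.\qedhere
\]
\end{proof}

The third lemma is deterministic: it holds for every sequence of queries.

\begin{lemma}[Uncertain queries in one cell]\label{lem:count}
There is a constant $C_0\ge1$ such that, for all $\lambda\in(0,1]$, $m\ge C_0\lambda^{-1/s}$, and $Q\in\cQ_m$,
\[
\bigl|\{t\le T: x_t\in Q,\ w_t\ge\lambda\}\bigr|\le C\lambda^{-2}\log T .
\]
\end{lemma}

\begin{proof}
List these queries in order as $z_1,\dots,z_n$, and let $K$ be their kernel matrix.
Put $\kappa=\log(1+\sigma^{-2})$.
By (F2) and the concavity of the logarithm,
\begin{equation}\label{eq:lower}
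\log\det(I+\sigma^{-2}K)\ge n\log(1+\sigma^{-2}\lambda^2)\ge n\kappa\lambda^2 .
\end{equation}

The symmetric matrix $P=(p(z_i-z_j))_{i,j}$ has trace $n$.
Each of its columns lists the values at $z_1,\dots,z_n$ of a polynomial of degree at most four, so its rank is at most $D=\binom{d+4}{4}$.
By \eqref{eq:taylor}, the entries of $K-P$ are bounded in absolute value by $\eta:=Cm^{-2s}$, so its operator norm is at most $n\eta$.

Take an orthonormal eigenbasis $e_1,\dots,e_n$ of $P$, and let $J$ index its nonzero eigenvalues, so that $|J|\le D$.
The numbers $a_i=e_i^\top Ke_i$ are nonnegative and sum to $\tr K=n\le T$.
Moreover, $\sum_{i\in J}a_i\ge\tr P-Dn\eta$, and hence $\sum_{i\notin J}a_i\le Dn\eta$.
Hadamard's inequality in this basis gives
\begin{equation}\label{eq:upper}
\log\det(I+\sigma^{-2}K)\le\sum_{i=1}^n\log(1+\sigma^{-2}a_i)\le D\log(1+\sigma^{-2}T)+\sigma^{-2}Dn\eta .
\end{equation}
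Since $\eta\le CC_0^{-2s}\lambda^2$, a large enough $C_0$ makes the last term at most $n\kappa\lambda^2/2$.
Comparing \eqref{eq:lower} with \eqref{eq:upper} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n(\lambda)=|\{t\le T:w_t\ge\lambda,\ \Delta_t\le2B\lambda\}|$, which vanishes for $\lambda>1$.
A round with $\Delta_t\le Bw_t$ is counted by $n(\lambda)$ for all $\lambda\in[w_t/2,w_t]$.
For any $\lambda_0>0$, the rounds with $w_t<2\lambda_0$ contribute at most $2T\lambda_0$ to $\sum_tw_t$.
Summing Lemma~\ref{lem:swap} over $t$ therefore yields
\begin{equation}\label{eq:integral}
\EE[R_T]\le C+2BT\lambda_0+2B\int_{\lambda_0}^\infty\EE[n(\lambda)]\,d\lambda .
\end{equation}

For $\lambda\le1$, take $m=\lceil C_0\lambda^{-1/s}\rceil$ and put $\alpha=\frac12-\frac1s\in(0,\frac12)$.
Every query counted by $n(\lambda)$ lies in one of $N(m,2B\lambda)$ cells.
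Lemmas~\ref{lem:count} and~\ref{lem:cells}, together with $\lambda^{\alpha d}\le\lambda^\alpha$, give
\begin{equation}\label{eq:product}
\EE[n(\lambda)]\le\frac{C\log T}{\lambda^2}\,\EE[N(m,2B\lambda)]\le\frac{C\log T}{\lambda^2}\bigl(1+B^{d/2}\lambda^{\alpha}\bigr).
\end{equation}
The integral in \eqref{eq:integral} is thus at most $C\lambda_0^{-1}(1+B^{d/2}\lambda_0^\alpha)\log T$.
Choose $\lambda_0=\sqrt{(\log T)/T}$.
Because $\alpha>0$, the product $B^{d/2}\lambda_0^\alpha$ is bounded uniformly in $T\ge2$.
Hence $\EE[R_T]\le C+CB\sqrt{T\log T}\le C\sqrt T\log T$.
Since $R_T\ge0$, Markov's inequality gives the second assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

Let $0<\nu\le2$ and $T\ge3$. We adapt each of the three lemmas.

\paragraph{Exchange.}
By \eqref{eq:spectral}, $1-\cos v\le2|v|^\nu$, and $\EE\|\omega\|^\nu<\infty$, we have $\EE[(f(x)-f(y))^2]\le C\|x-y\|^\nu$.
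The increments are Gaussian, so Kolmogorov's criterion \cite[Theorem~I.2.1]{ry} shows that the H\"older constant of $f$ of order $\nu/4$ has finite mean.
In the proof of Lemma~\ref{lem:swap}, use this constant in place of $L_f$, and use the grid $\cQ_M$ with $M=\lceil T^{4/\nu}\rceil$.
The discretization error again has mean at most $C/T$, and the Gaussian terms contribute at most $2M^de^{-B^2/64}$.
Thus the lemma and \eqref{eq:integral} hold with $B=8\sqrt{\log(TM^d)}\le C\sqrt{\log T}$.

\paragraph{Uncertain queries in one cell.}
Let $\rho=r\sqrt d/m$ be the diameter of a cell. In the proof of Lemma~\ref{lem:count}, use the even polynomial
\[
p(z)=1+\EE_\omega\Bigl[\Bigl(-\tfrac12(\omega^\top z)^2+\tfrac1{24}(\omega^\top z)^4\Bigr)\one\{\rho\|\omega\|\le1\}\Bigr].
\]
The density of $\omega$ is at most $C\|\omega\|^{-2\nu-d}$, and $0<2\nu<6$. Hence, for $\|x-y\|\le\rho$,
\[
|k(x,y)-p(x-y)|\le2\,\EE_\omega\min\{1,(\rho\|\omega\|)^6\}\le C\rho^{2\nu}.
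\]
Thus Lemma~\ref{lem:count} and the first inequality of \eqref{eq:product} hold with $s=\nu$.

\paragraph{Near-optimal cells.}
Let $\tau\ge T^{-1/2}$, $q=\log T\ge1$, and $m_0=\lceil(\tau\sqrt q)^{-1/\nu}\rceil$.
We claim that
\begin{equation}\label{eq:roughcells}
\EE[N(m_0,\tau)]\le C.
\end{equation}
This is trivial if $m_0=1$.
Otherwise, $m_0\le2(\tau\sqrt q)^{-1/\nu}\le2T^{1/(2\nu)}$.
Fix a smooth function $\psi$ that equals one on $[-r/2,r/2]^d$ and vanishes outside $[-r,r]^d$.
For each center $u$ of $\cQ_{m_0}$, put $\psi_u(x)=2\tau\psi(m_0(x-u))$.

On $\RR^d$, the Mat\'ern reproducing kernel Hilbert space is the Sobolev space of order $\nu+d/2$, with an equivalent norm \cite[Corollary~10.13]{wendland}.
Restriction to $\cX$ does not increase the norm. A change of variables therefore gives
\[
\|\psi_u\|_\cH^2\le C\int|\widehat{\psi_u}(\omega)|^2(1+\|\omega\|^2)^{\nu+d/2}\,d\omega\le C\tau^2m_0^{2\nu}\le C/q .
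\]
If the cell centered at $u$ contains a $\tau$-optimal point, then $\max(f+\psi_u)\ge f(x^*)+\tau$.
In that case the maximizer of $f+\psi_u$ lies in the support of $\psi_u$.
Every point lies in at most $3^d$ of these supports.
By (F3) and Jensen's inequality,
\[
\EE[N(m_0,\tau)]\le3^d\,\EE\Bigl[\max_ue^{Z_{\psi_u}}\Bigr]\le3^d\Bigl(\sum_u\EE\bigl[e^{qZ_{\psi_u}}\bigr]\Bigr)^{1/q}\le3^d\bigl(m_0^de^{Cq}\bigr)^{1/q}\le C,
\]
which proves \eqref{eq:roughcells}.

\paragraph{Resulting upper bound.}
Put $\lambda_0=\sqrt{q^{1+d/\nu}/T}$.
For $\lambda_0\le\lambda\le1$, take $\tau=2B\lambda\ge T^{-1/2}$ and $m=\lceil C_0\lambda^{-1/\nu}\rceil$.
Then $m/m_0\le C(B\sqrt q)^{1/\nu}\le Cq^{1/\nu}$.
A cell of $\cQ_{m_0}$ meets at most $(2+m/m_0)^d$ cells of $\cQ_m$, so \eqref{eq:roughcells} gives $\EE[N(m,2B\lambda)]\le Cq^{d/\nu}$.
Hence $\EE[n(\lambda)]\le C\lambda^{-2}q^{1+d/\nu}$, and \eqref{eq:integral} yields
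\[
\EE[R_T]\le C+CB\sqrt{Tq^{1+d/\nu}}\le C\sqrt T(\log T)^{1+d/(2\nu)} .
\]
This proves Theorem~\ref{thm:rough}. \qed

\section{Supporting Lemma}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $z=x-y$, so that $\|z\|\le r\sqrt d$.
The upper bound in \eqref{eq:quad} follows from \eqref{eq:spectral}, $1-\cos v\le v^2/2$, and $\EE\|\omega\|^2<\infty$.
For the lower bound, we use $1-\cos v\ge v^2/3$ for $|v|\le1$.
Since $\omega$ has a positive, rotation-invariant density,
\[
1-k(x,y)\ge\tfrac13\EE_\omega\bigl[(\omega^\top z)^2\one\{r\sqrt d\,\|\omega\|\le1\}\bigr]=c\|z\|^2 .
\]

Take $s=3$ for $k_{\rm SE}$ and $s=\min\{3,1+\nu/2\}<\nu$ for $k_{\rm Mat}$.
Then $2<s\le3$ and $\EE\|\omega\|^{2s}<\infty$.
Taylor's theorem gives
\[
\bigl|\cos v-1+v^2/2-v^4/24\bigr|\le\min\{v^4,v^6\}\le|v|^{2s}.
\]
So \eqref{eq:taylor} holds with $p(z)=\EE_\omega[1-(\omega^\top z)^2/2+(\omega^\top z)^4/24]$.

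Finally, $L_f\le\sum_j\sup_\cX|\partial_jf|$ has a Gaussian tail by Assumption~\ref{as:lip}.
The same is true of $|f(0)|+r\sqrt d\,L_f$, which bounds $f(x^*)$.
Hence $\EE[L_f]$ and $\EE[e^{f(x^*)}]$ are finite.
Both are determined by the law of $f$, and thus by $d,r,\nu,\ell$.
\end{proof}

\end{document}
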